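\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tO}{\widetilde{O}}

\title{A General Reduction from In-Expectation \\ to High-Probability Regret Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

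\begin{document}
\maketitle

\begin{abstract}
We give a black-box reduction that turns regret bounds in expectation into regret bounds with high probability. It applies to every sequential decision problem in which the learner sees a noisy value of its own loss, and the noise needs only a finite second moment. Suppose that an algorithm has expected regret $A\sqrt N$ to a fixed comparator for each horizon $N$, against adaptive adversaries that may stop the game early. We construct from it an algorithm whose regret over $n$ rounds is $\tO((A+1)\sqrt{n\log(1/\delta)})$ with probability $1-\delta$, using one call to the original algorithm per round. This bound is optimal up to logarithmic factors in $n$ and $A$, and slower polynomial rates are preserved as well. As an application, we obtain efficient algorithms for adversarial linear bandits over any convex body in $\mathbb R^d$, with high-probability regret $\tO(d\sqrt n)$ against oblivious adversaries and $\tO(d^{3/2}\sqrt n)$ against adaptive ones.
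\end{abstract}

\section{Introduction}

A randomized learning algorithm is usually analyzed first in expectation, where the errors of unbiased estimates simply cancel. A guarantee for a single run of the algorithm takes more work, and much of that work is repeated from one problem to the next. \citet{AK24} showed that one part of it can be done once and for all: a high-probability analysis under bounded noise extends to light-tailed noise, for any algorithm, at a polylogarithmic cost. Their reduction still needs a high-probability analysis to start from.

Under partial feedback, obtaining that first analysis is the main difficulty, and it generally requires a new algorithm. The Exp3 algorithm for multi-armed bandits has expected regret of order $\sqrt n$, yet its regret can be linear with constant probability \citep[Chapter 11]{LS20}. The known remedies bias the loss estimates or change the regularizer in ways that depend on the problem. For linear bandits over general convex sets, twelve years passed between the first efficient algorithm with $\sqrt n$ regret in expectation \citep{AHR08} and the first with $\sqrt n$ regret with high probability \citep{LLWZ20}.

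We show that this step, too, has a general solution. Our reduction runs polylogarithmically many copies of a given algorithm at a time and decides in each round which copy to follow. It uses nothing about the algorithm except its bound on the expected regret, and nothing about the problem except that the learner observes its own loss, up to noise of bounded variance. The actions, the comparators and any additional feedback are arbitrary. The resulting algorithm satisfies the original bound with probability $1-\delta$, up to polylogarithmic factors in $n$ and an unavoidable dependence on $\delta$. For rates of order $\sqrt n$ or slower, there is thus essentially no statistical or computational gap between the two kinds of guarantee. We know of no earlier reduction of this kind.

Our main example is adversarial linear bandits. Starting from a standard in-expectation analysis, we obtain an efficient algorithm with regret $\tO(d^{3/2}\sqrt n)$ against adaptive adversaries. The best bound we know for an efficient algorithm is $\tO(d^2\sqrt n)$ \citep{ZL22}. Against oblivious adversaries we obtain the optimal order $\tO(d\sqrt n)$. We also show that the reduction fails if the learner does not see its loss, or if the original bound holds only against oblivious adversaries.

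\subsection{Related work}

\paragraph{High-probability regret bounds.}
Such bounds have mostly been proved one setting at a time: for multi-armed bandits \citep{ACFS02,Neu15}, for linear bandits \citep{BDHKRT08,AR09,LLWZ20,ZL22}, and for online convex optimization with noisy gradients \citep[e.g.,][]{ZZM26}. \citet{AR09} give a general template, which requires a suitable confidence bonus for each problem. Closest to our work in scope is that of \citet{FRSS22}, who bound the high-probability regret of general adversarial problems in terms of the decision-estimation coefficient and the logarithm of the number of decisions. Their algorithm solves a minimax problem over all decisions in every round. It does not start from a given algorithm, and so does not inherit its rate or its running time.

\paragraph{Boosting confidence and combining algorithms.}
In estimation and stochastic optimization, confidence can be boosted by repeating an algorithm and selecting among the outputs \citep{HS16,DDXZ21}. These methods begin with Markov's inequality, which does not apply to regret because regret can be negative. The components of our algorithm come from elsewhere. Copies on dyadic intervals are used for adaptive regret \citep{DGS15} and for non-stationary environments \citep{WL21}. Bandit algorithms are combined by \citet{ALNS17}, \citet{LZZZ22} and \citet{DWZ23}, with guarantees in expectation. We use the specialist update of \citet{FSSW97} in the mix-loss form of \citet{AKCV16}, and truncate losses as in \citet{BCL13}. Using the value of a game as a potential is also standard \citep{RSS12}. The new part is the argument, given in \cref{lem:key}, that extracts an exponential tail from bounds on signed expectations.

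\section{Main result}

A learner and an adversary interact through a \emph{sampling oracle}. In round $t$ the adversary picks a move $z_t\in\cZ$, knowing everything that happened in earlier rounds, including the learner's past coin tosses. The learner picks an action $a_t$ using its history and fresh coins, without seeing $z_t$. The oracle then gives the learner a random observation whose law is determined by $(a_t,z_t)$. We assume only that the observation includes a real number $y_t$, the \emph{loss}, and that
\begin{equation}\label{eq:moment}
  \E[y_t^2\mid a_t=a,\ z_t=z]\le 1\qquad\text{for all } a,z.
\end{equation}
We write $\ell(a,z)=\E[y_t\mid a_t=a,\ z_t=z]\in[-1,1]$ for the mean loss.%
\footnote{All spaces are standard Borel, all kernels and benchmarks are Borel, and adversaries may be universally measurable. This makes the backward induction in \cref{lem:potential} well defined \citep[Chapters 7--8]{BS78}.}

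A \emph{benchmark} is a function $b:\cZ\to[-1,1]$, and the regret to it is
\[
  \Reg_n(b)=\sum_{t=1}^n\bigl(\ell(a_t,z_t)-b(z_t)\bigr).
\]
The usual regret to a fixed comparator $u$ corresponds to $b(z)=\ell(u,z)$. An action may be a policy and a round may be an episode, so the model includes contextual bandits and episodic reinforcement learning.

\begin{definition}[in-expectation guarantee]\label{def:exp}
A family of learners $\cB=(\cB_N)_{N\le n}$ has \emph{expected regret $\rho$} to $b$ if, for every $N\le n$, every adversary and every stopping time $\tau\le N$, the learner $\cB_N$ satisfies
\[
  \E[\Reg_\tau(b)]\le\rho(N).
\]
\end{definition}

For $\tau=N$ this is the standard notion of pseudo-regret. The stopping time adds no requirement if some move $z_0$ has $\ell(a,z_0)\ge b(z_0)$ for all $a$, because the adversary can play $z_0$ after time $\tau$. The zero loss function is such a move.

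\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\delta\in(0,1)$, $A\ge0$ and $\alpha\in[\frac12,1]$. For every family $\cB$ there is a learner with the following property. For every benchmark $b$ to which $\cB$ has expected regret $\rho(N)=AN^\alpha$, and every adversary, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  \Reg_n(b)\le C\Bigl(A\,n^{\alpha}L^{1-\alpha}\log^{2-\alpha}n+\sqrt{nL}\,\log^{5/2}n\Bigr),
  \qquad L=\log\frac n\delta,
\end{equation}
where $C$ is a universal constant. The learner needs only $n,\delta,A,\alpha$ and black-box access to $\cB$. It keeps $O(L\log n)$ copies of $\cB$ at a time. In each round it calls one of them and performs $O(L\log n)$ further arithmetic operations.
\end{theorem}

The learner does not know the benchmark. Against an oblivious adversary the best comparator in hindsight is fixed in advance, so \cref{eq:main} bounds the usual regret however many comparators there are. Against an adaptive adversary, a union bound gives the regret to the best member of a finite class $\mathcal U$, with $L=\log(n|\mathcal U|/\delta)$. The learner does not know $\cZ$ or the oracle either, so these may depend on fixed unknown parameters, such as a transition kernel.

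If the analysis of $\cB$ assumes bounded noise, \cref{thm:main} can be followed by the reduction of \citet{AK24}. Together they lead from an in-expectation analysis with bounded noise to a high-probability guarantee with light-tailed noise. We present examples in \cref{sec:examples} and prove the theorem in \cref{sec:proof}.

\subsection{Discussion and proof ideas}

Take $\rho(N)=\sqrt N$ and consider two natural attempts. The first is to restart $\cB$ every $m$ rounds and apply Azuma's inequality to the blocks. The regret then has mean at most $n/\sqrt m$ and fluctuations of order $\sqrt{nm}$, which gives only $n^{3/4}$. The second is to run several copies and follow the best one. However, a bound on the mean allows a copy to have regret $h$ with probability $1-h/n$, and regret about $-n$ otherwise. Finding a good copy then takes $n/h$ copies, and sharing the feedback among them costs $n/\sqrt h$. This gives only $n^{2/3}$.

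The obstacle is negative regret. If the regret of a copy never fell below $-h$, then, roughly speaking, the guarantee would make $h$ plus its regret a nonnegative supermartingale, which doubles with probability at most $1/2$. Different copies face the same adaptive adversary, so they are not independent. But if only one copy acts in each round, the \emph{product} of their supermartingales is again a supermartingale. The probability that $k$ of them all double is then at most $2^{-k}$.

We obtain the missing lower bound from the combined learner itself. Its regret can become large only by climbing from a minimum. It uses exponential weights, so no copy gets far ahead of it. Hence a copy that starts during the climb cannot have very negative regret before the climb ends. For the same reason, if the learner's regret climbs high, then so does the regret of every such copy. The product argument shows that this is exponentially unlikely.

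The learner does not know when a climb begins, so it starts copies on all dyadic intervals. Copies on short intervals are numerous and are trained rarely, and a copy that falls far behind is retired. These two rules keep the total cost of training at the order of the final bound.

\section{Examples}\label{sec:examples}

In each example below we only need to check \cref{def:exp}. We take $\delta\le1/2$, and $\tO$ hides powers of $\log n$ and $\log d$.

\subsection{A prelude: Exp3 with unbounded losses}

Consider $d$ arms with nonnegative losses satisfying \cref{eq:moment}. Exp3 plays from exponential weights $p_t$ on importance-weighted estimates $\hl_t$. For every arm $u$ and every time $\tau$ it satisfies the pathwise inequality \citep[Chapter 11]{LS20}
\[
  \sum_{t\le\tau}\bigl(\ip{p_t}{\hl_t}-\hl_t(u)\bigr)\le\frac{\ln d}{\eta}+\frac\eta2\sum_{t\le\tau}\ip{p_t}{\hl_t^2}.
\]
Given the past and $z_t$, the estimates are unbiased and $\ip{p_t}{\hl_t^2}$ has mean at most $d$. Taking expectations and tuning $\eta$ gives \cref{def:exp} with $\rho(N)=\sqrt{2dN\ln d}$. By \cref{thm:main} and a union bound, the regret to the best arm can be made $\tO(\sqrt{dn\log(1/\delta)})$ with probability $1-\delta$.

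For bounded losses, Exp3.P \citep{ACFS02} achieves this with fewer logarithmic factors. The example shows the usual pattern: a pathwise inequality for conditionally unbiased estimates gives exactly the guarantee that we need.

\subsection{Stochastic convex optimization}

Let $f$ be convex and differentiable on a compact convex set $\cX$ of diameter $D$, with minimizer $x^\star$. Suppose that we have unbiased stochastic gradients with $\E\|g\|_2^2\le G^2$, and fix $x_1\in\cX$. Let both actions and moves be points of $\cX$. The observation is a stochastic gradient $g$ at the point $z$, and we set
\[
  y=\frac{\ip{g}{a-x_1}}{GD},\qquad b(z)=\frac{\ip{\nabla f(z)}{x^\star-x_1}}{GD}.
\]
Projected gradient descent satisfies $\sum_{t\le\tau}\ip{g_t}{a_t-x^\star}\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t\le\tau}\|g_t\|_2^2$, which gives $\rho(N)=\sqrt N$.

Run the learner of \cref{thm:main}, and let the query point $z_t$ be the conditional mean of $a_t$ given the past. This is a known average of the iterates of the copies. By convexity, $f(z_t)-f(x^\star)$ is at most $GD$ times the conditional mean of $\ell(a_t,z_t)-b(z_t)$. Azuma's and Jensen's inequalities then give, with probability $1-2\delta$,
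\[
  f\Bigl(\frac1n\sum_{t=1}^nz_t\Bigr)-f(x^\star)=\tO\Bigl(GD\sqrt{\tfrac{\log(1/\delta)}{n}}\Bigr).
\]
Sharper bounds are known from direct analyses of gradient clipping \citep[e.g.,][]{DNPSV24}. The derivation here uses only the in-expectation analysis of gradient descent.

\subsection{Adversarial linear bandits}

Let the actions form a convex body $\cX\subset\mathbb R^d$. A move is a vector $z$ with $|\ip zx|\le1$ for all $x\in\cX$, and the learner sees only $y=\ip za$. The quantity of interest is
\[
  \Reg_n^\star=\max_{u\in\cX}\sum_{t=1}^n\ip{z_t}{a_t-u}.
\]
Continuous exponential weights attains $\tO(d\sqrt N)$ in expectation, and can be implemented in polynomial time by log-concave sampling \citep{HK16,IHSY20}. \cref{app:linear} recalls the algorithm, written with exact samples and moments, and verifies its guarantee in the form we need.

\begin{proposition}\label{prop:linear}
For every $u\in\cX$, continuous exponential weights has expected regret $\rho(N)=O(d\sqrt N\log^{3/2}(2N))$ to the benchmark $b(z)=\ip zu$.
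\end{proposition}

\begin{corollary}\label{cor:linear}
There are learners that make one call per round to continuous exponential weights, use $\mathrm{poly}(d,\log(n/\delta))$ further operations per round, and satisfy, with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Reg_n^\star=\tO\bigl(d\sqrt{n\log(1/\delta)}\bigr)$ against every oblivious adversary;
\item $\Reg_n^\star=\tO\bigl(d^{3/2}\sqrt n+d\sqrt{n\log(1/\delta)}\bigr)$ against every adaptive adversary.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is \cref{thm:main} with $\alpha=\frac12$ and $A=O(d\log^{3/2}n)$. For (ii), note that $\cX$ lies in the unit ball of the norm $\|x\|=\sup_z|\ip zx|$. It therefore has a $(1/n)$-net in this norm with at most $(3n)^d$ points. Apply the theorem with $\delta/(3n)^d$ in place of $\delta$, and take a union bound over the net. Passing from the net to $\cX$ adds at most $1$ to the regret.
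\end{proof}

Part (ii) improves the $\tO(d^2\sqrt n)$ bound of the efficient algorithm of \citet{ZL22} by a factor of $\sqrt d$. It does not reach the order $\tO(d\sqrt n)$ that they obtain without a restriction on running time.

The reduction also preserves gains that come from special geometry. When actions and moves lie in the Euclidean unit ball, \citet{BCK12} prove a pseudo-regret bound of $O(\sqrt{dN\log(2N)})$. \cref{thm:main} turns it into $\Reg_n^\star=\tO(\sqrt{dn\log(1/\delta)})$ against oblivious adversaries.

\subsection{The cost of confidence}

For $\alpha=\frac12$, \cref{eq:main} multiplies the whole in-expectation bound by $\sqrt{\log(1/\delta)}$. The following standard argument \citep[see][]{GL16} shows that no general reduction can avoid this factor.

Take $d\ge2$ arms with Bernoulli losses, $\delta<\frac14$ and $n\ge2(d-1)\ln\frac1{4\delta}$, and set $\Delta^2=\frac{d-1}{16n}\ln\frac1{4\delta}$. In the first instance, arm $1$ has mean $\frac12-\Delta$ and the other arms have mean $\frac12$. Given a learner, choose an arm $i\ne1$ that it pulls at most $n/(d-1)$ times in expectation. The second instance lowers the mean of arm $i$ to $\frac12-2\Delta$.

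The relative entropy between the two runs is at most $16\Delta^2n/(d-1)=\ln\frac1{4\delta}$. Let $E$ be the event that arm $1$ is pulled at most $n/2$ times. By the Bretagnolle--Huber inequality, the probability of $E$ in the first instance and that of its complement in the second sum to at least $2\delta$. In one of the two instances, therefore, the regret is at least
\[
  \frac{\Delta n}2=\frac18\sqrt{(d-1)\,n\ln\tfrac1{4\delta}}
\]
with probability at least $\delta$. Since Exp3 has $A=\sqrt{2d\ln d}$, this matches \cref{eq:main} up to logarithmic factors in $n$ and $A$.

\section{Proof of main theorem}\label{sec:proof}

We first describe the learner. Let $k=\lceil\log_2(7n/\delta)\rceil$, let $J\ge0$ be the least integer with $2k(J+1)4^J\ge n$, and set
\[
  H=2^J,\qquad K=k(J+1),\qquad M=2KH.
\]
Then $n\le MH$, and the minimality of $J$ gives $4^J\le n$. Define also
\[
  \lambda_j=M\Bigl(\frac{2\rho(4^j)}{2^j}+1+\ln M\Bigr),\qquad
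  \Gamma=20M+2\sum_{j=0}^J\lambda_j.
\]

For each \emph{level} $j=0,\dots,J$, split $\{1,\dots,MH\}$ into $2^{J-j}$ consecutive \emph{cells} of length $2^jM$. Each such cell has $k$ copies of $\cB_{4^j}$. Such a copy $c$ has a \emph{training rate} $w_c=2^j/M$ and a \emph{score} $S_c$, which starts at $0$. It keeps its own history, which is reset to the empty history whenever it reaches length $4^j$. A copy is \emph{active} in round $t$ if $t$ lies in its cell and it has not been retired. In round $t$ the learner does the following, where $c$ ranges over the active copies.

\begin{enumerate}
\item Set $p_t(c)\propto e^{-S_c/M}$, $W_t=\sum_cw_c$ and $q_t(c)=w_c+(1-W_t)p_t(c)$.
\item Draw $c_t\sim q_t$, and play an action $a_t$ drawn by copy $c_t$. With probability $w_{c_t}/q_t(c_t)$, using an independent coin, append this round to the history of $c_t$. Otherwise its history is unchanged. No other history changes.
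\item Compute the truncated loss, the loss estimates and the \emph{mix loss}:
\[
  \bar y_t=y_t\,\ind{|y_t|\le\min\{Mq_t(c_t),H\}},\quad
  \hl_t(c)=\frac{\bar y_t\,\ind{c=c_t}}{q_t(c)},\quad
  m_t=-M\ln\sum_cp_t(c)e^{-\hl_t(c)/M}.
\]
\item Add $\hl_t(c)-m_t$ to $S_c$, and retire $c$ if now $S_c>\Gamma$.
\end{enumerate}

There are $k(2H-1)\le M$ copies in total, and at most $K$ are active in any round. The training rates of all the copies sum to $(J+1)kH/M=\frac12$. Hence $W_t\le\frac12$ and $p_t(c)\le2q_t(c)$.

Some copy is always active. Indeed, cells end only at multiples of $M$, and new copies start right after each of these. In any other round, the copy with the smallest estimate has $\hl_t(c)\le m_t$, so it is not retired.

Write $S_c(t)$ for the score after round $t$. By construction $|\hl_t(c)|\le M$, and therefore $|m_t|\le M$. The definition of $m_t$ implies that Step 4 preserves the sum of $e^{-S_c/M}$ over all copies, which is initially at most $M$. Together with the retirement rule, this gives
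\begin{equation}\label{eq:score}
  -M\ln M\le S_c(t)\le\Gamma+2M\qquad\text{for all } c,t.
\end{equation}
Jensen's inequality, and the bound $e^x\le1+x+x^2$ for $|x|\le1$, give
\begin{equation}\label{eq:gap}
  0\le\ip{p_t}{\hl_t}-m_t\le\ip{p_t}{\hl_t^2}/M.
\end{equation}

Fix the benchmark and the adversary. Let $\E_t$ denote expectation given $z_t$ and everything before round $t$. The key lemma concerns the regret of the mix loss,
\[
  R_t=\sum_{i=1}^t\bigl(m_i-b(z_i)\bigr),
\]
and states that it is unlikely to climb far without first dropping.

\begin{lemma}\label{lem:key}
Let $0\le s<n$ be a multiple of $M$, and let $h_t=R_t-R_s+10M$. Let $\tau$ be the first $t\in\{s,\dots,n\}$ with $h_t\notin[2M,\Gamma]$, or $\tau=n$ if there is none. Then $\Pr(h_\tau>\Gamma)\le2^{-k}$.
\end{lemma}

We also use a standard concentration bound, proved in \cref{sec:technical}.

\begin{lemma}\label{lem:conc}
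Let $Z_t$ be determined by the end of round $t$, with $|Z_t|\le2H$ and $\E_t[Z_t^2]\le4$. With probability at least $1-2e^{-K}$, every interval $I\subseteq\{1,\dots,n\}$ satisfies $\sum_{t\in I}(Z_t-\E_tZ_t)\le6M$.
\end{lemma}

We deduce the theorem from these two lemmas, and then prove \cref{lem:key}.

\begin{proof}[Proof of \cref{thm:main}]
We apply \cref{lem:conc} to the three sequences
\[
  \ell(a_t,z_t)-\bar y_t,\qquad\ip{p_t}{\hl_t},\qquad\ip{p_t}{\hl_t^2}/M.
\]
In absolute value the first is at most $1+|\bar y_t|$ and the other two are at most $2|\bar y_t|$, so the lemma applies to each. By \cref{eq:moment}, truncating a loss at level $\kappa$ changes its mean by at most $1/\kappa$. The three conditional means are therefore at most
\[
  \sum_c\frac{q_t(c)}{\min\{Mq_t(c),H\}}\le\frac KM+\frac1H\le\frac2H,\qquad
  1,\qquad
  \sum_c\frac{p_t(c)}{Mq_t(c)}\le\frac{2K}M=\frac1H,
\]
respectively. Recall that $n\le MH$. With probability at least $1-6e^{-K}$, every interval $I$ thus satisfies
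\begin{equation}\label{eq:three}
  \sum_{t\in I}\bigl(\ell(a_t,z_t)-\bar y_t\bigr)\le8M,\qquad
  \sum_{t\in I}\ip{p_t}{\hl_t}\le|I|+6M,\qquad
  \sum_{t\in I}\frac{\ip{p_t}{\hl_t^2}}M\le7M.
\end{equation}
Assume that \cref{eq:three} holds, and that the event in \cref{lem:key} occurs for no $s$. This fails with probability at most $(6+n)2^{-k}\le\delta$.

We claim that $R_n\le\Gamma$. Let $r$ minimize $R_t$ over $0\le t\le n$, so that $R_r\le0$. Let $s$ be the least multiple of $M$ with $s\ge r$. By \cref{eq:gap,eq:three} and $|b|\le1$,
\[
  R_t-R_r\le2(t-r)+6M\le8M\qquad\text{for } r\le t\le\min\{s,n\}.
\]
If $s\ge n$, this proves the claim. Otherwise, for all $s\le t\le n$ we have $h_t\ge R_r-R_s+10M\ge2M$. The process $h_t$ could then leave $[2M,\Gamma]$ only through the top, which we have excluded. Hence $h_n\le\Gamma$, and $R_n\le R_s+\Gamma-10M\le\Gamma$.

It remains to compare the learner's loss with the mix loss. Since $\bar y_t=\sum_cq_t(c)\hl_t(c)$,
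\[
  \bar y_t-m_t=\sum_{c\text{ active}}w_c\bigl(\hl_t(c)-m_t\bigr)+(1-W_t)\bigl(\ip{p_t}{\hl_t}-m_t\bigr).
\]
Summed over $t$, the first term equals $\sum_cw_cS_c(n)$, with $c$ ranging over all copies. By \cref{eq:score} this is at most $\frac12(\Gamma+2M)$. The second term sums to at most $7M$, by \cref{eq:gap,eq:three}. Therefore
\[
  \Reg_n(b)=\sum_{t=1}^n\bigl(\ell(a_t,z_t)-\bar y_t\bigr)+\sum_{t=1}^n(\bar y_t-m_t)+R_n
  \le16M+\tfrac32\Gamma\le3\Gamma.
\]

Finally, we substitute the parameters, using $k=O(L)$ and $J+1=O(\log n)$. If $J=0$, then $n\le2k$, and \cref{eq:main} follows from $\Reg_n(b)\le2n$. If $J\ge1$, minimality gives $MH=2KH^2\le8n$. Hence $H^2\le4n/K$ and $M\le4\sqrt{nK}$. Since $\alpha\ge\frac12$,
\[
  \frac{M\rho(4^j)}{2^j}\le MAH^{2\alpha-1}=2KAH^{2\alpha}\le8An^\alpha K^{1-\alpha}.
\]
Thus $\Gamma=O\bigl((J+1)(An^\alpha K^{1-\alpha}+\sqrt{nK}\log n)\bigr)$, which is \cref{eq:main}.
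\end{proof}

The guarantee of $\cB$ enters the proof of \cref{lem:key} through the following potential, constructed in \cref{sec:technical}. It depends only on the history of a single copy, so it changes only in rounds in which that copy acts.

\begin{lemma}\label{lem:potential}
For each $N\le n$ there is a bounded function $U\ge0$ on the histories of $\cB_N$ of length less than $N$, such that $U(\varnothing)\le\rho(N)$ and, for every such history $\omega$ and every move $z$,
\[
  \E\bigl[\ell(a,z)-b(z)+U(\omega')\bigr]\le U(\omega)+\frac{\rho(N)}N.
\]
Here $a$ is the action that $\cB_N$ draws at $\omega$, and $\omega'$ is the resulting history, reset to $\varnothing$ if its length is $N$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:key}]
We have $h_t\in[2M,\Gamma]$ for $s\le t<\tau$. Since $|m_t-b(z_t)|\le M+1\le2M$, we also have $h_\tau\ge0$.

Cover $(s,MH]$ by consecutive cells $(s_0,s_1],(s_1,s_2],\dots$, where $s_0=s$ and $(s_i,s_{i+1}]$ is the longest cell with left endpoint $s_i$. The levels of these cells strictly increase. Indeed, if $s=0$ there is a single cell. If $s_i$ is an odd multiple of $2^jM$, then its cell has level $j$ and $s_{i+1}$ is a multiple of $2^{j+1}M$.

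\emph{Step 1: defining $k$ accounts.}
For $l=1,\dots,k$ we define a process $X_l$ that follows the $l$-th copy of each of these cells in turn. It starts from
\[
  X_l(s)=10M+\sum_{j=0}^J\lambda_j=\Gamma/2.
\]
Suppose that $t\in(s_i,s_{i+1}]$, that this cell has level $j$, and that $c$ is its $l$-th copy. Let $U_c(t)$ be the potential of \cref{lem:potential}, with $N=4^j$, at the history of $c$ after round $t$. Put
\[
  \beta_j=\frac{\rho(4^j)}{4^j}+2^{-j},\qquad
  v_t=b(z_t)+\beta_j,\qquad
  \xi_l(t)=\hl_t(c)+\frac{U_c(t)-U_c(t-1)}{w_c}.
\]
If $c$ is active in round $t$, let $X_l(t)=X_l(t-1)-v_t+\xi_l(t)$. Otherwise let $X_l(t)=X_l(t-1)$.

Suppose that $c$ is active, and let $\ell_t(c)$ be the mean of $\ell(a,z_t)$ over the action $a$ that $c$ would draw. Its truncation level is at least $\min\{Mw_c,H\}=2^j$, so $\E_t[\hl_t(c)]\le\ell_t(c)+2^{-j}$. Its history advances with probability exactly $w_c$, independently of that action and the resulting observation. By \cref{lem:potential}, the second term of $\xi_l(t)$ therefore has conditional mean at most $b(z_t)-\ell_t(c)+\rho(4^j)/4^j$. Hence
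\begin{equation}\label{eq:drift}
  \E_t[\xi_l(t)]\le v_t.
\end{equation}
Moreover, $\xi_l(t)=0$ unless $c=c_t$. So in each round at most one of the $\xi_l(t)$ is nonzero.

\emph{Step 2: bounding the accounts from below.}
Let $\Lambda_j=\sum_{j'>j}\lambda_{j'}$. We show by induction on $i$ that if $s_i<\tau$ and $(s_i,s_{i+1}]$ has level $j$, then
\begin{equation}\label{eq:induct}
  X_l(s_i)\ge h_{s_i}+\lambda_j+\Lambda_j.
\end{equation}
For $i=0$ this follows from $h_s=10M$. Assume it for $i$, and let $c$ be the $l$-th copy of the cell. Take $s_i\le t\le\min\{s_{i+1},\tau\}$ such that $c$ is active in every round of $(s_i,t]$. Over these rounds the terms $\hl(c)-b(z)$ sum to $S_c(t)+h_t-h_{s_i}$. Also $U_c(t)\ge0$ and $U_c(s_i)\le\rho(4^j)$. Thus
\[
  X_l(t)-X_l(s_i)\ge S_c(t)+h_t-h_{s_i}-(t-s_i)\beta_j-\frac{M\rho(4^j)}{2^j}.
\]
By definition, $\lambda_j=(s_{i+1}-s_i)\beta_j+M\rho(4^j)/2^j+M\ln M$. Adding \cref{eq:induct} gives
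\begin{equation}\label{eq:lower}
  X_l(t)\ge h_t+\bigl(S_c(t)+M\ln M\bigr)+(s_{i+1}-t)\beta_j+\Lambda_j.
\end{equation}
All four terms are nonnegative, the second by \cref{eq:score}. If $c$ is retired at the end of round $t$, then $S_c(t)>\Gamma$. In that case $X_l(t)\ge\Gamma+\Lambda_j$, and $X_l$ keeps this value for the rest of the cell. Whether or not $c$ is retired, we obtain
\begin{equation}\label{eq:min}
  X_l(t)\ge\min\{h_t,\Gamma\}+\Lambda_j\qquad\text{for } s_i\le t\le\min\{s_{i+1},\tau\}.
\end{equation}
If $s_{i+1}<\tau$, then $h_{s_{i+1}}\le\Gamma$ and the next cell has a higher level. So \cref{eq:min} gives \cref{eq:induct} for $i+1$.

By \cref{eq:min}, all accounts are nonnegative up to and including time $\tau$. If $h_\tau>\Gamma$, then all of them are at least $\Gamma$ at time $\tau$.

\emph{Step 3: multiplying the accounts.}
Fix a round $t$ with $s<t\le\tau$, and let $l$ range over the accounts whose copy is active in it. By \cref{eq:lower} at time $t-1$, we have $X_l(t-1)\ge2M+\beta_j$. Hence $x_l=X_l(t-1)-v_t$ is positive. Since at most one $\xi_l(t)$ is nonzero,
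\[
  \prod_lX_l(t)=\prod_l\bigl(x_l+\xi_l(t)\bigr)=\Bigl(\prod_lx_l\Bigr)\Bigl(1+\sum_l\frac{\xi_l(t)}{x_l}\Bigr).
\]
The numbers $v_t/x_l$ all have the same sign, and they exceed $-1$ because $x_l+v_t>0$. For such numbers, $1+\sum_lv_t/x_l\le\prod_l(1+v_t/x_l)$. Using \cref{eq:drift},
\[
  \E_t\prod_lX_l(t)\le\Bigl(\prod_lx_l\Bigr)\prod_l\Bigl(1+\frac{v_t}{x_l}\Bigr)=\prod_lX_l(t-1).
\]
The remaining accounts are nonnegative and do not change in this round. It follows that $\prod_{l=1}^kX_l(\min\{t,\tau\})$ is a bounded nonnegative supermartingale, with initial value $(\Gamma/2)^k$. If $h_\tau>\Gamma$, its final value is at least $\Gamma^k$. Markov's inequality gives $\Pr(h_\tau>\Gamma)\le2^{-k}$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:conc} and \ref{lem:potential}}\label{sec:technical}

\begin{proof}[Proof of \cref{lem:conc}]
Let $\theta=\pm1/(2H)$. Since $|\theta Z_t|\le1$,
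\[
  \E_te^{\theta Z_t}\le1+\theta\,\E_tZ_t+H^{-2}\le\exp\bigl(\theta\,\E_tZ_t+H^{-2}\bigr).
\]
Put $Y_t=\sum_{i\le t}(Z_i-\E_iZ_i)$. Then $\exp(\theta Y_t-t/H^2)$ is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality for both signs of $\theta$. With probability at least $1-2e^{-K}$, we get $|Y_t|\le2n/H+2HK\le3M$ for all $t\le n$. A sum over an interval is the difference of two values of $Y$.
\end{proof}

\begin{proof}[Proof of \cref{lem:potential}]
A history records the coins, actions and observations of $\cB_N$. Set $V=0$ on histories of length $N$. On shorter histories define, by backward induction,
\[
  V(\omega)=\max\Bigl\{0,\ \sup_{z}\E\bigl[\ell(a,z)-b(z)+V(\omega^+)\bigr]\Bigr\},
\]
where $\omega^+$ is $\omega$ extended by one round played against $z$. Then $0\le V\le2N$.

Consider the adversary that stops as soon as $V(\omega)=0$, and otherwise picks a move within $\varepsilon$ of the supremum. By backward induction, it forces expected regret at least $V(\varnothing)-N\varepsilon$. As $\varepsilon>0$ is arbitrary, \cref{def:exp} gives $V(\varnothing)\le\rho(N)$.

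For $\omega$ of length $i<N$, let $U(\omega)=V(\omega)+i\rho(N)/N$. Then $U(\omega')\le V(\omega^+)+(i+1)\rho(N)/N$. This is an equality if $i+1<N$, and it reads $V(\varnothing)\le\rho(N)$ if $i+1=N$. The lemma now follows from the definition of $V(\omega)$.
\end{proof}

\appendix

\section{Necessity of the assumptions}

At the generality of \cref{thm:main}, neither of its two structural assumptions can be removed.

\begin{proposition}
Suppose that either (a) \cref{def:exp} is required only for fixed sequences of moves and $\tau=N$, or (b) the observation need not include the loss. Then for every large $n$ there is a problem, with a set of benchmarks, such that the following holds. Some family $\cB$ has expected regret $O(\sqrt N)$ to each benchmark. Yet every learner, for some benchmark and some constant sequence of moves, has regret $\Omega(n^{2/3})$ with probability at least $1/8$.
\end{proposition}

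\begin{proof}
(a) Let actions and moves be elements of $\{1,\dots,2n\}$, let $\varepsilon=n^{-1/3}\le\frac18$, and let $y=\varepsilon-\ind{a=z}$. With probability $1/n$, the observation also displays $z$. The benchmarks are $b_\theta(z)=\ind{z\ne\theta}$. The learner $\cB_N$ plays arbitrarily until a value is displayed, and plays that first value from then on.

The regret is at most $\varepsilon N$, which is at most $8\sqrt N$ if $N\le64n^{2/3}$. Suppose that $64n^{2/3}<N\le n$. If at least $N/8$ moves differ from $\theta$, the regret is nonpositive. Otherwise each half of the horizon contains at least $N/4$ moves equal to $\theta$. With probability at least $\frac N{4n}(1-\frac1n)^n\ge\frac N{16n}$, the first display occurs at one of these rounds in the first half. The learner then has $a_t=z_t$ at least $N/4$ times. So the expected regret is at most $\varepsilon N-N^2/(64n)\le0$.

For the lower bound, draw $\theta$ uniformly and let $z_t=\theta$ for all $t$. With probability at least $\frac14$ nothing is displayed. Given this, any learner misses $\theta$ in all $n$ rounds with probability at least $\frac12$. Its regret is then $\varepsilon n=n^{2/3}$.

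(b) Let the moves be $z\in\{-1,1\}$ and the actions be $a\in\{-1,0,1\}$. The observation is a random sign with mean $\gamma z$, where $\gamma=1/(2\sqrt n)$. Fix an odd integer $m=\Theta(n^{1/3})$. Let $\varepsilon$ be the mean of the majority of $m$ independent signs of mean $\gamma$, so that $\varepsilon=\Theta(\gamma\sqrt m)=\Theta(n^{-1/3})$. Set $\ell(a,z)=(\varepsilon-az)/4$, and $b_\theta(z)=\ind{z\ne\theta}$ for $\theta=\pm1$. Then
\[
  \ell(a,z)-b_\theta(z)\le\tfrac14(\varepsilon-a\theta)-\tfrac12\ind{z\ne\theta}.
\]

Always playing $0$ gives regret at most $\varepsilon N$. Alternatively, split time into blocks of length $m$ and play $x_i$ throughout block $i$, where $x_1=0$ and $x_{i+1}$ is the majority of the observations in block $i$. Let $D_i$ count the moves in block $i$ that differ from $\theta$. Couple the observations with those produced by the constant move $\theta$, so that each differing move changes its observation with probability $\gamma$. Conditionally on the earlier blocks, this gives $\E[x_{i+1}\theta]\ge\varepsilon-2\gamma\,\E[D_i]$. Since $m\gamma\le1$, the terms
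\[
  \tfrac m4(\varepsilon-x_{i+1}\theta)-\tfrac12D_i
\]
have nonpositive conditional means. At a stopping time, complete the current block with the move $\theta$. This lowers the regret by at most $m/4$. Replacing $x_i$ by $x_{i+1}$ in the sum over blocks costs at most another $m/4$. So the expected regret is at most $m/2$. The better of the two strategies gives $\rho(N)\le\min\{\varepsilon N,m\}\le\sqrt{\varepsilon mN}=O(\sqrt N)$.

For the lower bound, compare the constant sequences $z_t=1$ and $z_t=-1$. The relative entropy between the two runs is at most $3n\gamma^2=\frac34$. By Pinsker's inequality, their total variation distance is less than $\frac34$. So for some $\theta$, the event $\theta\sum_ta_t\le0$ has probability at least $\frac18$ when $z_t=\theta$ for all $t$. On this event the regret to $b_\theta$ is at least $\varepsilon n/4$.
\end{proof}

\section{Standard in-expectation analysis of linear bandits}\label{app:linear}

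We use the truncated form of continuous exponential weights due to \citet{IHSY20}. Let $\eta=\sqrt{\ln(2N)/N}$ and $r=c_1\sqrt d\ln(2N)$, where $c_1$ is a large universal constant. Let $P_t$ be the distribution on $\cX$ with density proportional to $\exp(-\eta\sum_{i<t}\ip{\hat z_i}x)$. Denote its mean by $\mu_t$, and let $Q_t=\E_{x\sim P_t}[xx^\top]$. Let $P_t'$ be $P_t$ conditioned on $x^\top Q_t^{-1}x\le r^2$, and let $Q_t'$ be its second-moment matrix. The algorithm plays $a_t\sim P_t'$ and sets $\hat z_t=(Q_t')^{-1}a_ty_t$, so that $\E_t[\hat z_t]=z_t$.

The analysis uses the following form of Borell's lemma \citep{Borell74}. There is a universal constant $c_0$ such that, if $x$ is a log-concave random vector and $\phi$ is a seminorm with $\E[\phi(x)^2]\le\sigma^2$, then $\E\exp(\phi(x)/(c_0\sigma))\le2$.

\begin{proof}[Proof of \cref{prop:linear}]
If $2c_0\eta r>1$, then $N=O(d\ln^3(2N))$ and the trivial bound $2N$ suffices. Assume that $2c_0\eta r\le1$.

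By Borell's lemma, the conditioning removes mass at most $2(2N)^{-c_1/c_0}$. The lemma also shows that the fourth moment of a linear function under $P_t$ is at most a constant times its squared second moment. For $c_1$ large enough, the removed mass is therefore at most $1/N$, and Cauchy--Schwarz gives $Q_t'\succeq Q_t/2$. Hence $\sigma_t^2=\hat z_t^\top Q_t\hat z_t$ satisfies
\[
  \sigma_t^2\le2a_t^\top(Q_t')^{-1}a_t\le4r^2,\qquad\E_t[\sigma_t^2]\le2d.
\]
In particular $c_0\eta\sigma_t\le1$. Since $e^{\theta Y}\le1+\theta Y+\theta^2e^{|Y|}$ for $|\theta|\le1$, Borell's lemma gives
\[
  \ln\E_{x\sim P_t}e^{-\eta\ip{\hat z_t}x}\le-\eta\ip{\hat z_t}{\mu_t}+2c_0^2\eta^2\sigma_t^2.
\]

Summed over $t\le\tau$, the left side is the logarithm of the average of $\exp(-\eta\sum_{t\le\tau}\ip{\hat z_t}x)$ over $\cX$. Restrict this average to the set $(1-\frac1N)u+\frac1N\cX$, which has relative volume $N^{-d}$, and let $u'$ be its centroid. By Jensen's inequality,
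\[
  \sum_{t\le\tau}\ip{\hat z_t}{\mu_t-u'}\le\frac{d\ln N}\eta+2c_0^2\eta\sum_{t\le\tau}\sigma_t^2.
\]
The event $\{t\le\tau\}$ is determined before round $t$, so taking expectations replaces $\hat z_t$ by $z_t$. Replacing $\mu_t$ by $a_t$, and $u'$ by $u$, each costs at most $2/N$ per round in expectation. We conclude that
\[
  \E[\Reg_\tau(b)]\le\frac{d\ln N}\eta+4c_0^2\eta dN+4=O\bigl(d\sqrt{N\ln(2N)}\bigr).\qedhere
\]
\end{proof}

\end{document}
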